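# THE LIMITS OF CONSISTENT ESTIMATION OF THE SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

Let a centered stationary ergodic process have a spectral density, and let $\tau$ be the variance of its conditional mean given the infinitely remote past. We prove that a periodogram smoothed with nonnegative weights, whose bandwidth tends to zero more slowly than $1/n$, has almost surely an asymptotic $L^1$ error of at most $2\tau$. No higher moments, mixing rates or smoothness are assumed. If $\tau=0$ and the density is positive almost everywhere, then the Chow–Grenander sieve estimates and the autoregressive estimates are also strongly consistent, under the corresponding conditions on their parameters. Conversely, an estimate that is consistent for finite-window functions of i.i.d. sequences cannot improve the bound $2\tau$, and cannot be $L^q$-consistent for all processes with $\tau=0$ and bounded density if $q>1$. In particular, no estimate is consistent for all ergodic processes that have a spectral density.

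*Key words and phrases.* Spectral density estimation, ergodic process, method of sieves, universal consistency, remote past.

**1. Introduction.** Let $\{x_t;\ t\in\mathbb Z\}$ be a real, strictly stationary, ergodic process with mean zero, finite variance and covariances

$$r_t=E(x_0x_t)=\int e^{it\lambda}f(\lambda). \tag{1.1}$$

Unless $d\lambda$ is written out, integrals, convolutions and $L^q$ norms refer to the measure $d\lambda/2\pi$ on $[-\pi,\pi]$. Thus white noise of unit variance has $f\equiv1$. We ask when $f$ can be recovered from one realization.

The classical estimates smooth the periodogram:

$$I_n(\lambda)=n^{-1}\Big|\sum_{t=1}^n x_te^{-it\lambda}\Big|^2,\qquad f_n^*=w_n*I_n. \tag{1.2}$$

Chow and Grenander (1985) proposed instead to estimate $g=1/f$ by maximizing the approximate Gaussian log likelihood

$$F_n(g)=\int(\log g-I_ng) \tag{1.3}$$

over a sieve. They proved strong $L^1$-consistency for Gaussian processes with $f>0$ and $\sum|tr_t|<\infty$. Their aim was to use the whole Gaussian law, where the theory of (1.2) uses four moments, and they expected that their conditions on $f$ could be relaxed. This raises the question of what consistency really requires, whatever the method.

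The known sufficient conditions control the dependence quantitatively. Parzen (1957) assumes summable fourth cumulants. Liu and Wu (2010) treat causal functions of an i.i.d. sequence with summable dependence coefficients. For autoregressive estimates of order $k$, Berk (1974) needs $k^3/n\to0$, and Hannan and Kavalieris (1986) reach orders near $(n/\log n)^{1/2}$, both for linear processes. These hypotheses give more than consistency, and for smooth Gaussian spectra there is even an equivalence with white noise (Golubev, Nussbaum and Zhou, 2010). They do not show where estimation becomes impossible.

For probability densities the corresponding question has been answered. Kernel estimates are $L^1$-consistent for every i.i.d. sample (Devroye, 1983), while no estimate works for every ergodic one (Adams and Nobel, 1998). The latter obstruction lies in the continuous range of the observations. The spectral problem is different, since it arises already for sequences of signs, whose finite-dimensional laws and entropy can all be estimated (Ornstein and Weiss, 1990).

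We shall show that the answer is governed by one number, the variance $\tau$ of the part of $x_0$ that is predictable from the remote past. The asymptotic $L^1$ error of (1.2) never exceeds $2\tau$. No estimate that works for finitely dependent processes has a better guarantee. When $\tau=0$, the Gaussian assumption can be dropped from the $L^1$ consistency theorem for the sieve method, but $L^1$ cannot then be replaced by any stronger $L^q$ norm.

The closest positive results that we know are those of Peligrad and Wu (2010) and Yaskov (2018). The former prove, for $\tau=0$, a central limit theorem for the Fourier transform at almost every frequency. The latter proves a weak law for a given sequence of quadratic forms of a regular process. We need a strong law that is uniform over exponentially many forms. Like those authors we use martingale approximation, which goes back to Gordin (1969). Our treatment of (1.3) adapts an argument from the theory of orthogonal polynomials (Rakhmanov, 1983; Máté, Nevai and Totik, 1985). The negative results follow the general plan of Bailey (1976) and of Adams and Nobel, in which an estimate is deceived at a sequence of sample sizes. Products of random signs were used to build pairwise independent sequences by Janson (1988); see also Bradley (1989).

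**2. Results.** Write $x_t=x_0\circ T^t$, where $T$ is an invertible, ergodic, measure preserving transformation of $(\Omega,\mathscr F,P)$. Let $\mathscr F_t=T^{-t}\mathscr F_0$ be any increasing sequence of $\sigma$-fields such that $x_0$ is measurable with respect to $\bigvee_t\mathscr F_t$. The *natural* choice is $\mathscr F_t=\sigma(x_s;\ s\le t)$. Put

$$\mathscr F_{-\infty}=\bigcap_t\mathscr F_t,\qquad z_t=E(x_t\mid\mathscr F_{-\infty}),\qquad y_t=x_t-z_t,\qquad \tau=Ez_0^2 .$$

We have $\tau=0$ for every strongly mixing process, however slow the rate. With the filtration of the noise, we also have $\tau=0$ for every centered square integrable function of a two-sided i.i.d. sequence. This includes all Gaussian processes that have a spectral density.

Let $V(h)$ be the total variation on $[-\pi,\pi]$ of a complex function $h$. Call a sequence $\phi_n\in L^1$ *negligible* if

$$\sup\Big\{\Big|\int h\phi_n\Big|:\ |h|\le1,\ V(h)\le v_n\Big\}\to0\quad\text{for every sequence } v_n=o(n).$$

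Denote by $I_n^a$ the periodogram of a process $a$.

**THEOREM 2.1.** *Let $x$ be stationary and ergodic, with mean zero and finite variance. Then $y$ has a spectral density $f_y$, and with probability 1 the sequence $I_n-I_n^z-f_y$ is negligible. In particular, if $\tau=0$, then $I_n-f$ is negligible with probability 1.*

The order $o(n)$ is best possible. For coin tossing, $\operatorname{sgn}(I_n-1)$ has variation $O(n)$, while $E\|I_n-1\|_1\to2/e$ by the central limit theorem.

Consider periodic weights such that

$$w_n\ge0,\qquad \int w_n=1,\qquad \int_{|\lambda|>\delta}w_n\to0\ \text{ for all }\delta>0,\qquad V(w_n)=o(n). \tag{2.1}$$

For a kernel of bounded variation and compact support, scaled to bandwidth $b_n$, this holds when $b_n\to0$ and $nb_n\to\infty$.

If $|s|\le1$, then $s*w_n(-\,\cdot)$ is bounded by 1 and has variation at most $V(w_n)$. By duality, $\|w_n*\phi_n\|_1\to0$ for every negligible sequence. Since $w_n*f_y\to f_y$ in $L^1$, Theorem 2.1 gives

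$$\|f_n^*-f_y-w_n*I_n^z\|_1\to0 .$$

By the ergodic theorem, $\|w_n*I_n^z\|_1=n^{-1}\sum_1^n z_t^2\to\tau$. The processes $y$ and $z$ are orthogonal, so under (1.1) the function $f-f_y$ is the spectral density of $z$, and $\|f-f_y\|_1=\tau$. This proves

**THEOREM 2.2.** *Let $x$ be as in Theorem 2.1, with spectral density $f$. With probability 1, for all sequences $w_n$ satisfying (2.1),*

$$\limsup_n\|f_n^*-f\|_1\le2\tau. \tag{2.2}$$

The null set does not depend on the weights, so they may be chosen from the data. The same is true of the parameters in the next theorem. Fix an integer $p\ge1$, and let $H^p$ be the Sobolev space on $[-\pi,\pi]$. Let $g_n$ maximize one of the following:

(a) $F_n(g)-\varepsilon_n\int(g^{(p)})^2$ over $0\le g\in H^p$, where $\varepsilon_n\to0$ and $n^{2p}\varepsilon_n\to\infty$;

(b) $F_n(g)$ over $0\le g\in H^p$ with $\int(g^{(p)})^2\le1/\mu_n$, where $\mu_n\to0$ and $n^{2p}\mu_n\to\infty$;

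(c) $F_n(g)$ over nonnegative trigonometric polynomials of degree at most $k_n$, where $k_n\to\infty$ and $k_n=o(n)$.

Cases (a) and (b) are the estimates of Chow and Grenander. In case (c), $1/g_n$ is the Yule–Walker autoregressive estimate.

**THEOREM 2.3.** *Let $x$ be as in Theorem 2.1, with $\tau=0$ and $f>0$ almost everywhere. With probability 1, for all parameter sequences allowed in* (a), (b) *and* (c), *we have $\|1/g_n-f\|_1\to0$.*

If $\tau=0$ for the natural filtration and $r_0>0$, then $\log f\in L^1$ by Kolmogorov's criterion. In that case the positivity assumption holds automatically.

We turn to the converse results, in which $\tau$ refers to the natural filtration. Let $\mathscr B$ be the class of centered, finite-valued processes

$$W_t=\Phi(\xi_{t-D},\dots,\xi_t),\qquad \xi\ \text{i.i.d.},\quad D<\infty, \tag{2.3}$$

whose spectral density $f_W$, a trigonometric polynomial, is strictly positive. An *estimate* is any sequence of jointly measurable real functions $\hat f_n(\lambda;x_1,\dots,x_n)$. Call it *consistent on $\mathscr B$* if, for each $W\in\mathscr B$, it converges to $f_W$ in measure on $\Omega\times[-\pi,\pi]$. No rate or uniformity is required.

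**THEOREM 2.4.** *Let $\hat f_n$ be consistent on $\mathscr B$, and let $0<\eta\le1$. There are a centered finite-valued stationary process, mixing of all orders, with $f\equiv1$ and $\tau\le\eta$, and integers $n_k\to\infty$, such that with probability 1*

$$\hat f_{n_k}\to1-\eta\ \text{ in measure},\qquad \liminf_k\|\hat f_{n_k}-f\|_1\ge2\eta .$$

*For $\eta=1$ the process takes the values $\pm1$, and every centered square integrable function of it has a spectral density.*

Mixing is meant here in the sense of ergodic theory. The theorem shows that the constant 2 in (2.2) cannot be lowered by any estimate consistent on $\mathscr B$. It also shows that no estimate at all is consistent, even in measure, for all bounded mixing processes whose density is a positive trigonometric polynomial.

The choice of norm is sharp as well.

**THEOREM 2.5.** *Let $\hat f_n$ be consistent on $\mathscr B$, and let $\Psi\ge0$ be nondecreasing with $\Psi(u)/u\to\infty$ as $u\to\infty$. There is a centered $\pm1$-valued process $x_t=\Phi(\xi_t,\xi_{t-1},\dots)$, with $\xi$ i.i.d. and $f\equiv1$, such that*

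$$\limsup_n\int\Psi(|\hat f_n-f|)=\infty\quad\text{with probability 1}.$$

This process has $\tau=0$. Taking $\Psi(u)=u\log(1+u)$, we obtain one process for which the error is unbounded in every $L^q$, $q>1$.

Both theorems rest on the following construction. Distances between probability laws are in total variation, $\sup_B|P(B)-P'(B)|$.

**PROPOSITION 2.6.** *Let $0<\rho_k<1$ and $\beta_k>0$ for $k\ge1$. Let an integer $\nu(W,k)$ be given for each law $W\in\mathscr B$ and each $k$. There are a stationary process $X$, integers $n_1<n_2<\cdots$, and finite families $\mathscr W_k\subset\mathscr B$ of $\pm1$-valued processes with these properties.*

(i) *$X$ is centered, $\pm1$-valued, uncorrelated and mixing of all orders. Every centered square integrable function of $X$ has a spectral density.*

(ii) *Each $W\in\mathscr W_k$ satisfies $n_k\ge\nu(W,k)$ and has $f_W=1-\rho_k+\rho_k\Theta_W$, where*

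$$\Theta_W\ge0,\qquad \int\Theta_W=1,\qquad \int\Theta_W^{1/2}\le\beta_k,\qquad \Theta_W(0)=0 .$$

(iii) *The law of $(X_1,\dots,X_{n_k})$ is within $3\cdot2^{-k}$ of a mixture of the laws of $(W_1,\dots,W_{n_k})$, $W\in\mathscr W_k$.*

(iv) *If $\sum\rho_k<\infty$, then $X_t=\Phi(\xi_t,\xi_{t-1},\dots)$ for an i.i.d. sequence $\xi$.*

The construction also applies to two familiar functionals.

**COROLLARY 2.7.** *Let $s(f)$ be either the linear prediction variance $\exp\int\log f$ or the long-run variance $f(0)$. Suppose that statistics $s_n$ converge in probability to $s(f_W)$ for each $W\in\mathscr B$. Then for some process as in* (i), *for which $s(f)=1$, a subsequence of $s_n$ tends to 0 with probability 1.*

REMARK. Theorem 2.5 identifies something that the Gaussian assumption does provide. Let $x$ be Gaussian with $f\in L^q$, $1<q<\infty$, and let the weights in (2.1) be nonrandom. Then $f_n^*(\lambda)$ is a nonnegative Gaussian quadratic form, so its $L^{2q}(P)$ norm is at most $C_qEf_n^*(\lambda)$. Also $Ef_n^*\to f$ in $L^q$. Hence $(f_n^*)^q$ is uniformly integrable on $\Omega\times[-\pi,\pi]$, and Theorem 2.2 gives $E\|f_n^*-f\|_q^q\to0$.

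The negative results concern classes of processes. They do not assert that estimation fails for each individual process with $\tau>0$.

**3. Proof of Theorem 2.1.** Put $J_n^a(\lambda)=n^{-1/2}\sum_1^na_te^{-it\lambda}$, so that $I_n^a=|J_n^a|^2$. By a *martingale difference* we mean a real sequence $d_t=d_0\circ T^t$, adapted to $\mathscr F_t$, with $E(d_t\mid\mathscr F_{t-1})=0$.

Suppose that $|d_t|\le1$ and that $a_t$ is real and $\mathscr F_{t-1}$-measurable. Then $\exp(\theta\sum a_td_t-\theta^2\sum a_t^2/2)$ is a supermartingale for every $\theta$. This gives Azuma's inequality in the form

$$P\Big(\sum_1^na_td_t\ge u,\ \sum_1^na_t^2\le v\Big)\le e^{-u^2/2v},\qquad u,v>0. \tag{3.1}$$

**LEMMA 3.1.** *If $d$ is a martingale difference with $|d_t|\le1$, then $\limsup_n\|I_n^d\|_2^2\le2$ with probability 1.*

PROOF. Apply (3.1) to the real and imaginary parts of $\sum_1^n d_te^{-it\lambda}$ at $n^2$ equally spaced points. The derivative of this sum is at most $n^2$ in modulus. By the Borel–Cantelli lemma, almost surely for large $n$,

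$$\max_\lambda\Big|\sum_1^nd_te^{-it\lambda}\Big|\le n^{0.52}. \tag{3.2}$$

Let $c_k=n^{-1}\sum_{t=k+1}^nd_td_{t-k}$. Then $\|I_n^d\|_2^2\le1+2\sum_{k\ge1}c_k^2$. Let $H$ be the $n\times n$ matrix with entries $H_{tk}=d_{t-k}1_{\{k<t\}}$, and put $G=HH^{\mathsf T}$. We have

$$n^2\sum_{k\ge1}c_k^2=\sum_td_t^2G_{tt}+2\sum_ta_td_t,\qquad a_t=\sum_{s<t}G_{ts}d_s. \tag{3.3}$$

The first sum on the right is at most $n^2/2$, and $a_t$ is $\mathscr F_{t-1}$-measurable.

The matrix $H$ is a submatrix of the operator of convolution with $(d_1,\dots,d_n)$. Thus (3.2) gives $\|G\|\le n^{1.04}$. By repeated bisection, the strictly lower triangular part of $G$ is a sum of $\lceil\log_2n\rceil$ matrices, each made of blocks of $G$ with disjoint rows and disjoint columns. Its norm is therefore at most $\lceil\log_2n\rceil\|G\|$. It follows that $\sum a_t^2\le n^{3.2}$ for large $n$. By (3.1) and Borel–Cantelli, $\sum a_td_t\le n^{1.7}$ for large $n$. Now use (3.3). ∎

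**LEMMA 3.2.** *Let $d$ be a bounded martingale difference. Let $b_t=b_0\circ T^t$ be real and bounded, and either a martingale difference or $\mathscr F_{-\infty}$-measurable. With probability 1, the sequence $J_n^d\overline{J_n^b}-E(d_0b_0)$ is negligible.*

PROOF. We may assume $|d_t|,|b_t|\le1$. By the ergodic theorem it is enough to treat

$$\psi_n=J_n^d\overline{J_n^b}-n^{-1}\sum_td_tb_t=n^{-1}\sum_{s\ne t}d_tb_se^{-i(t-s)\lambda},$$

where $1\le s,t\le n$. Let $\Omega_n$ be the event that $\|I_n^d\|_2\le2$ and, if $b$ is a martingale difference, that $\|I_n^b\|_2\le2$. By Lemma 3.1, $\Omega_n$ occurs almost surely for large $n$.

Fix a rational $\gamma>0$, and divide $[-\pi,\pi]$ into $m=\lceil\gamma n\rceil$ equal intervals $\Delta$. Let $\mathscr H$ consist of the $4^m$ functions that are constant on each $\Delta$, with values in $\{\pm1,\pm i\}$. Then

$$\sum_\Delta\Big|\int_\Delta\psi_n\Big|\le\sqrt2\max_{h\in\mathscr H}\operatorname{Re}\int h\psi_n. \tag{3.4}$$

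Fix $h\in\mathscr H$ and put $h_k=\int he^{-ik\lambda}$. If $b$ is a martingale difference, write

$$n\operatorname{Re}\int h\psi_n=\sum_ta_td_t+\sum_sa_s'b_s,$$

$$a_t=\operatorname{Re}\sum_{s<t}h_{t-s}b_s,\qquad a_s'=\operatorname{Re}\sum_{t<s}h_{t-s}d_t .$$

Both coefficient sequences are predictable. Let $h_+=\sum_{k>0}h_ke^{ik\lambda}$. By the theorem of M. Riesz (Zygmund, 1959, Chapter VII), the map $h\mapsto h_+$ is bounded on $L^4$. Hence on $\Omega_n$,

$$\sum_ta_t^2\le n\int|h_+|^2I_n^b\le n\|h_+\|_4^2\|I_n^b\|_2\le C_1n,$$

where $C_1\ge4$ is an absolute constant. The same bound holds for $\sum_s (a_s')^2$.

If instead $b$ is $\mathscr F_{-\infty}$-measurable, take $a'=0$ and $a_t=\operatorname{Re}\sum_{s\ne t}h_{t-s}b_s$. These coefficients are again predictable, and $\sum a_t^2\le n\int|h-h_0|^2I_n^b\le4n$.

In either case apply (3.1) with $u=2(C_1nm)^{1/2}$ and $v=C_1n$. The probability that $\Omega_n$ occurs and that one of these martingale sums exceeds $u$, for some $h\in\mathscr H$, is at most $2\cdot4^me^{-2m}$. This is summable in $n$. By (3.4), with probability 1,

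$$\limsup_n\sum_\Delta\Big|\int_\Delta\psi_n\Big|\le4(2C_1\gamma)^{1/2}\quad\text{for every rational }\gamma>0. \tag{3.5}$$

Now let $h$ be any function with $|h|\le1$ and $V(h)\le v_n$. Let $\omega$ equal, on each $\Delta$, the oscillation of $h$ there. Then $\omega\le2$ and $\int\omega\le v_n/m$, so $\|\omega\|_4\le(8v_n/m)^{1/4}$. On $\Omega_n$,

$$\|\psi_n\|_{4/3}\le1+\|J_n^d\|_4\|J_n^b\|_2\le3 .$$

Consequently

$$\Big|\int h\psi_n\Big|\le\sum_\Delta\Big|\int_\Delta\psi_n\Big|+\int\omega|\psi_n|\le\sum_\Delta\Big|\int_\Delta\psi_n\Big|+3(8v_n/m)^{1/4}.$$

If $v_n=o(n)$, the last term tends to zero. Use (3.5) and let $\gamma\to0$. ∎

We now prove the theorem. Negligible sequences form a linear space that contains all sequences tending to zero in $L^1$. This space is preserved by conjugation and by multiplication by $e^{ij\lambda}$. It is closed for the seminorm $\limsup_n\|\phi_n\|_1$.

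First consider

$$y_t'=\sum_{|j|\le l}d_{t+j}^{(j)}, \tag{3.6}$$

where the $d^{(j)}$ are bounded martingale differences. Let $z'$ be stationary, bounded and $\mathscr F_{-\infty}$-measurable. We have

$$J_n^{y'}=\sum_je^{ij\lambda}J_n^{d^{(j)}}+O(n^{-1/2}),\qquad f_{y'}=\sum_{j,k}e^{i(j-k)\lambda}E\big(d_0^{(j)}d_0^{(k)}\big),$$

with a remainder uniform in $\lambda$. By Lemma 3.2, the sequences $I_n^{y'}-f_{y'}$ and $J_n^{y'}\overline{J_n^{z'}}$ are almost surely negligible.

In general, martingale convergence gives

$$y_0=\sum_{j\in\mathbb Z}\big[E(x_0\mid\mathscr F_j)-E(x_0\mid\mathscr F_{j-1})\big]\quad\text{in }L^2(P).$$

Keep finitely many terms, truncate each, and subtract its conditional mean given $\mathscr F_{j-1}$. This shows that $y_0$ is an $L^2(P)$ limit of variables (3.6). Likewise $z_0$ is the limit of its truncations.

For square integrable processes $a_t=a_0\circ T^t$ and $b_t=b_0\circ T^t$, we have

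$$\|I_n^a-I_n^b\|_1\le\|J_n^{a-b}\|_2\|J_n^{a+b}\|_2,\qquad \|J_n^a\|_2^2\to Ea_0^2\ \text{ a.s.} \tag{3.7}$$

The mean periodogram converges weakly to the spectral measure. Taking expectations in the inequality, we see that the spectral measures of any two jointly stationary centered processes satisfy

$$\|\sigma_a-\sigma_b\|\le\big[E(a_0-b_0)^2\,E(a_0+b_0)^2\big]^{1/2} \tag{3.8}$$

in the variation norm. Thus $y$ has a spectral density, and $f_{y'}\to f_y$ in $L^1$ as $y'_0\to y_0$. Finally,

$$I_n-I_n^z-f_y=(I_n^y-f_y)+2\operatorname{Re}J_n^y\overline{J_n^z}.$$

Take a countable sequence of approximations $(y',z')$. By (3.7) and the Cauchy–Schwarz inequality, the right side is almost surely a limit of negligible sequences in the seminorm above. It is therefore negligible. ∎

**4. Proof of Theorem 2.3.** Fix a realization for which $I_n-f$ is negligible. The rest of the argument is deterministic.

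For large $n$ we have $I_n\not\equiv0$, and so $F_n(g)\le C_n-\frac12\int I_ng$ with $C_n<\infty$. Along a maximizing sequence, $\int I_ng$ is therefore bounded, and so is $\|g^{(p)}\|_2$ in cases (a) and (b). The sequence is then bounded in $H^p$, or in a finite-dimensional space in case (c). Compactness and Fatou's lemma give a maximizer $g_n$. It is unique by strict concavity, and positive almost everywhere.

In each case $g_n$ maximizes $F_n-\Pi_n$, where $\Pi_n\ge0$ is convex and $\Pi_n(0)=0$. In (b) and (c), $\Pi_n$ is zero on the sieve and infinite outside it. For each fixed nonnegative trigonometric polynomial $h$ we have $\Pi_n(h)\to0$.

Let $h\ge0$ satisfy $\Pi_n(h)<\infty$. Comparing $g_n$ with $(1-t)g_n+th$ gives

$$t^{-1}\int\log\big(1+t(h/g_n-1)\big)\le\int I_n(h-g_n)+\Pi_n(h)-\Pi_n(g_n).$$

Let $t\downarrow0$. By monotone convergence,

$$\int h/g_n+\int I_ng_n+\Pi_n(g_n)\le1+\int hI_n+\Pi_n(h). \tag{4.1}$$

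With $h=0$ this reads

$$\int I_ng_n+\Pi_n(g_n)\le1. \tag{4.2}$$

Next replace $h$ by $Ah$ in (4.1), divide by $A$, and let $n\to\infty$ and then $A\to\infty$. We obtain

$$\limsup_n\int h/g_n\le\int hf \tag{4.3}$$

for every nonnegative trigonometric polynomial $h$.

We claim that for every fixed $A>0$,

$$V(\min(g_n,A))=o(n). \tag{4.4}$$

In case (c) this holds because $g_n$ has at most $2k_n+1$ intervals of monotonicity.

In cases (a) and (b) we have $\|g_n^{(p)}\|_2=o(n^p)$, by (4.2) or by the constraint. Divide $[-\pi,\pi]$ into $m$ equal intervals $\Delta$. On each, write $g_n=P+R$, where $P$ is the Taylor polynomial of degree $p-1$ at the left endpoint. Both $\sup_\Delta|R|$ and the variation of $R$ on $\Delta$ are at most

$$\delta_\Delta=(2\pi/m)^{p-1}\int_\Delta|g_n^{(p)}|\,d\lambda .$$

Where $g_n<A$ we have $-\delta_\Delta\le P\le A+\delta_\Delta$, and $P$ has at most $p$ intervals of monotonicity. So the variation of $\min(g_n,A)$ on $\Delta$ is at most $p(A+2\delta_\Delta)+\delta_\Delta$. Summing over $\Delta$,

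$$V(\min(g_n,A))\le pAm+(2p+1)(2\pi)^pm^{1-p}\|g_n^{(p)}\|_2 .$$

The choice $m=1+\lceil\|g_n^{(p)}\|_2^{1/p}\rceil=o(n)$ proves (4.4).

Since $I_n-f$ is negligible, (4.2) and (4.4) imply

$$\limsup_n\int f\min(g_n,A)\le1. \tag{4.5}$$

On the other hand, for every bounded measurable $h\ge0$,

$$\limsup_n\int h\min(1/g_n,A)\le\int hf. \tag{4.6}$$

Indeed, (4.3) gives this for the Fejér means of $h$, which converge to $h$ boundedly and almost everywhere, and the factor $\min(1/g_n,A)$ is bounded uniformly in $n$.

Put $\chi(u)=\min(u,3)+\min(1/u,3)$ and $E_B=\{1/B\le f\le B\}$. On $E_B$,

$$\chi(fg_n)\le f\min(g_n,3B)+f^{-1}\min(1/g_n,3B).$$

Use (4.5), and (4.6) with $h=f^{-1}1_{E_B}$, to get $\limsup_n\int_{E_B}\chi(fg_n)\le2$. As $\chi\le6$ and $f>0$ almost everywhere, letting $B\to\infty$ yields $\limsup_n\int\chi(fg_n)\le2$.

Now $\chi\ge2$, and $\chi$ is bounded away from 2 outside each neighborhood of 1. Hence $fg_n\to1$ in measure, and so $1/g_n\to f$ in measure. By dominated convergence, $\int(f-1/g_n)^+\to0$. Together with (4.3) for $h=1$, this gives $\|1/g_n-f\|_1\to0$. ∎

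**5. Proof of Proposition 2.6.** We construct processes $X^{(0)},X^{(1)},\dots$ of the form (2.3). Each is $\pm1$-valued, uncorrelated, and symmetric, in the sense that its negative has the same law. Start with coin tossing and $n_0=1$.

At each stage, blocks of the previous process are repeated with a pattern of signs. A fixed pattern produces sharp spectral peaks, but averaging over patterns removes all correlation. We let the pattern change so rarely that a sample of size $n_k$ usually sees only one.

Suppose that $Y=X^{(k-1)}$ has been constructed, with window $D$ as in (2.3). Put $N=n_{k-1}$ and $\rho=\rho_k$. All random variables introduced below are independent of those defining $Y$.

*Patterns.* Let $\epsilon_0,\dots,\epsilon_{r-1}$ be independent fair signs, let $Q=2^r$, and define $\theta\in\{\pm1\}^Q$ by

$$\sum_{j=0}^{Q-1}\theta_j\zeta^j=\prod_{i=0}^{r-1}(1+\epsilon_i\zeta^{2^i}).$$

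Distinct $\theta_j$ are products over distinct sets of signs, so

$$E\theta_j\theta_l=0\qquad(j\ne l). \tag{5.1}$$

The function

$$\Theta_\theta(\lambda)=Q^{-1}\Big|\sum_j\theta_je^{ij\lambda}\Big|^2=\prod_{i<r}(1+\epsilon_i\cos2^i\lambda)$$

has integral 1. It vanishes at 0 with probability $1-2^{-r}$. Moreover,

$$E\Theta_\theta(\lambda)^{1/2}=\prod_{i<r}\ell(\cos2^i\lambda),\qquad \ell(c)=\tfrac12\big(\sqrt{1+c}+\sqrt{1-c}\big).$$

The function $\ell$ decreases strictly in $|c|$ from $\ell(0)=1$, and $\max(|\cos u|,|\cos2u|)\ge1/2$ for all $u$. So the product is at most $\ell(1/2)^{\lfloor r/2\rfloor}$.

Call $\theta$ *good* if $\Theta_\theta(0)=0$ and $\int\Theta_\theta^{1/2}\le\beta_k$. By Markov's inequality we can fix $r$ so that $\theta$ is good with probability at least $1-2^{-k}$.

*Cells.* Let $M$ be a large integer. It will be specified below in terms of $D,N,Q,k$ only. For each integer $m\in(M,2M]$ we need a stationary random family $\mathscr C_m$ of disjoint intervals of length $L=Qm$, called cells. The family must cover a given site with probability $\rho$ and be determined by a finite window of an i.i.d. sequence.

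To obtain one, mark the integers independently with probability $\alpha$. From each mark $c$ lay the intervals $[c+iL,c+(i+1)L)$, $0\le i<R$, keeping those for which $(c,c+(i+1)L)$ contains no mark. A site is covered with probability at least $1-(1-\alpha)^{RL}-\alpha L$. This exceeds $\rho$ for suitable $\alpha$ and $R$. Deleting cells independently then makes the probability exactly $\rho$.

A cell starting at $c$ consists of $Q$ blocks of length $m$. To *apply* $\theta$ to it means to replace

$$Y_{c+jm+i}\quad\text{by}\quad\theta_jY_{c+i},\qquad 0\le j<Q,\quad 0\le i<m .$$

Let $W^{m,\theta}$ result from applying a fixed $\theta$ to all cells of $\mathscr C_m$. Since $Y$ is uncorrelated, two different sites are conditionally correlated only if they occupy the same position in two blocks of one cell. By stationarity, the position of a covered site in its cell is uniform. Hence $W^{m,\theta}$ has spectral density

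$$1-\rho+\rho\,\Theta_\theta(m\lambda).$$

Let $\mathscr W_k$ consist of the $W^{m,\theta}$ with $M<m\le2M$ and $\theta$ good. These processes belong to $\mathscr B$, because a two-sided finite window becomes one-sided when the time index of the auxiliary variables is shifted. Choose $n_k>n_{k-1}$ with $n_k\ge\nu(W,k)$ for all $W\in\mathscr W_k$. This gives (ii).

*Switching.* Independently of the cells, declare each integer a *switch* with probability $\alpha'$. Give every integer $a$ independent labels $m_a$ and $\theta^a$, where $m_a$ is uniform on $(M,2M]$ and $\theta^a$ has the law of $\theta$. Let $a(t)$ be the last switch in $(t-R',t]$, if there is one.

Call a cell of $\mathscr C_m$ *active* if $a(t)$ is defined and has one value $a$ throughout the cell, and $m_a=m$. Two active cells that meet belong to the same family, so they coincide. Apply $\theta^a$ to each active cell, and call the result $Z=X^{(k)}$. Then

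$$Z_t=\sigma_tY_{\kappa(t)},$$

where the signs $\sigma_t$ and the sites $\kappa(t)\le t$ are independent of $Y$. Outside the active cells, $\sigma_t=1$ and $\kappa(t)=t$.

The process $Z$ is symmetric and, after a shift of the auxiliary variables, has the form (2.3). If $s\ne t$ and $\kappa(s)=\kappa(t)$, then $s$ and $t$ lie in different blocks of one active cell. The active cells do not depend on the labels $\theta^a$, so (5.1) shows that $Z$ is uncorrelated. Also

$$P(Z_0\ne Y_0)\le\rho_k. \tag{5.2}$$

Choose $\alpha'$ small and then $R'$ large, so that with probability at least $1-2^{-k}$ the function $a(t)$ is defined and constant on $[1-2QM,\ n_k+2QM]$. On this event $Z$ agrees on $[1,n_k]$ with $W^{m_a,\theta^a}$. Given the switches, the labels are independent of $Y$ and of the families $\mathscr C_m$. Discarding the patterns that are not good, we find that

$$\text{the law of }(Z_1,\dots,Z_{n_k})\text{ is within }2\cdot2^{-k}\text{ of a mixture over }\mathscr W_k. \tag{5.3}$$

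*Choice of $M$.* The following bounds do not involve $n_k$, $\alpha'$, $R'$ or the particular families $\mathscr C_m$. Thus $M$ can be fixed before these are chosen.

Call the points $c+jm$, $0\le j\le Q$, of an active cell *cuts*. Active blocks are disjoint and longer than $M$, so a given site is a cut with probability at most $2/M$. Say that $s$ is *$K$-interior* if $[s-K,s+K]$ contains no cut. This fails with probability at most $2(2K+1)/M$. If it holds, then

$$\sigma_{s+i}=\sigma_s,\qquad \kappa(s+i)=\kappa(s)+i\qquad(|i|\le K). \tag{5.4}$$

For $|t-s|>K$, let $H_{s,t}$ be the event that $s$ is $K$-interior and $|\kappa(t)-\kappa(s)|\le K$. On this event $\kappa(t)=\kappa(s+i)$ for some $|i|\le K$, with $t\ne s+i$. So $s$ and $t$ lie in one active cell, and

$$|t-s-jm_{a(s)}|\le K\quad\text{for some }0<|j|<Q .$$

The sign of $j$ is that of $t-s$, and each $j$ allows at most $2K+1$ values of $m_{a(s)}$. Therefore

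$$P(H_{s,t})\le Q(2K+1)/M,\qquad H_{s,t}=\varnothing\ \text{ if }|t-s|>2QM+K. \tag{5.5}$$

We draw two conclusions. First, let $A\subset\mathbb Z$ have at most $N$ points, with arbitrary diameter, and take $K=D$. Split $A$ into clusters at the gaps longer than $D$. The restrictions of $Y$ to the clusters are independent and symmetric.

Suppose that all points of $A$ are $D$-interior and that no $H_{s,t}$ with $s,t\in A$ occurs. By (5.4), $\kappa$ translates each cluster rigidly and $\sigma$ is constant on it. Points from different clusters have images more than $D$ apart. Given such $(\sigma,\kappa)$, the vector $Z_A$ thus has exactly the law of $Y_A$. So the laws of $Z_A$ and $Y_A$ differ by at most $(2N+N^2Q)(2D+1)/M$. For large $M$,

$$\text{the laws of }X_A^{(k)}\text{ and }X_A^{(k-1)}\text{ differ by at most }2^{-k}\text{ whenever }|A|\le n_{k-1}. \tag{5.6}$$

Second, let $\phi_t(Y)=\phi(Y_t,\dots,Y_{t+N-1})$, where $\phi$ is real and $|\phi|\le1$. Let $c$ and $\gamma(h)$ be the mean and covariances of this process, and take $K=D+N$. Let $G_t$ be the indicator that $t$ is $K$-interior, and put

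$$U_t=G_t(\phi_t(Z)-c).$$

When $G_t=1$ we have $\phi_t(Z)=\phi_{\kappa(t)}(\sigma_tY)$. Condition on the auxiliary variables and use the symmetry of $Y$. We obtain $EU_t=0$, and

$$EU_0U_h=P(G_0=G_h=1)\,\gamma(h)\qquad(|h|\le K),$$

$$\gamma(h)=0,\qquad |EU_0U_h|\le P(H_{0,h})\qquad(|h|>K).$$

By (5.5), $\sum_h(EU_0U_h-\gamma(h))^2=O(1/M)$. Also $E(\phi_0(Z)-c-U_0)^2=O(1/M)$. The constants depend only on $D,N,Q$. Parseval's identity and (3.8) now show that, for large $M$ and all such $\phi$,

$$\|f_\phi^{(k)}-f_\phi^{(k-1)}\|_1\le2^{-k}, \tag{5.7}$$

where $f_\phi^{(k)}$ is the spectral density of $\phi_t(X^{(k)})$ after centering. We fix $M$ so that (5.6) and (5.7) hold. This completes stage $k$.

*The limit.* By (5.6), the finite-dimensional laws converge to those of a stationary process $X$, which is centered, $\pm1$-valued and uncorrelated. Whenever $|A|\le n_k$, the laws of $X_A$ and $X_A^{(k)}$ differ by at most $2^{-k}$. With (5.3) this proves (iii).

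Let $B_1,\dots,B_l$ be cylinder events, and take $k$ so large that together they involve at most $n_k$ coordinates. Under $X^{(k)}$, their translates are independent once they are far enough apart. Under $X$, the probability of the intersection of such translates is then within $(l+1)2^{-k}$ of $\prod P(B_i)$. Since $k$ is arbitrary, $X$ is mixing of all orders.

For each cylinder function $\phi$, (5.7) shows that $f_\phi^{(k)}$ converges in $L^1$. Its limit is the spectral density of the centered process $\phi_t(X)$, since the covariances converge. Cylinder functions are dense in $L^2$, so (3.8) completes the proof of (i).

Finally, suppose that $\sum\rho_k<\infty$. Collect the auxiliary variables of all stages, with their shifted time indices, into one i.i.d. sequence $\xi$. Each $X_t^{(k)}$ is a function of $(\xi_s;\ s\le t)$. By (5.2) it is almost surely constant in $k$ from some point on. The limit has the law of $X$, which proves (iv). ∎

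**6. Proofs of Theorems 2.4 and 2.5 and Corollary 2.7.** In each case we find an event, depending on $n_k$ observations, that has probability at least $1-2^{-k}$ under every member of the $k$th family. By Proposition 2.6(iii), it has probability at least $1-2^{2-k}$ under the limit process. It therefore occurs almost surely for all large $k$.

For Theorem 2.4, take $\rho_k=1-2^{-k}$ and $\beta_k=2^{-k}$. Let $e$ be an independent coin tossing sequence. For $W\in\mathscr B$, the process $\sqrt{1-\eta}\,e+\sqrt\eta\,W$ belongs to $\mathscr B$ and has spectral density $\tilde f_W=1-\eta+\eta f_W$. Put $A_W=1+\max f_W$. Choose $\nu(W,k)$ so that, for this process and all $n\ge\nu(W,k)$,

$$\int\min(|\hat f_n-\tilde f_W|,A_W)\le2^{-k} \tag{6.1}$$

with probability at least $1-2^{-k}$. Let $X$ be given by Proposition 2.6, and set

$$x=\sqrt{1-\eta}\,e+\sqrt\eta\,X .$$

Then $f\equiv1$. The process is mixing of all orders, because this property passes to independent products and to factors. Since $e_0$ is independent of $(x_t;\ t<0)$, we have $z_0=\sqrt\eta\,E(X_0\mid\mathscr F_{-\infty})$, and so $\tau\le\eta$. Adding the independent noise does not increase the distance in (iii).

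For $W\in\mathscr W_k$ we have $\int\min(f_W,1)\le1-\rho_k+\beta_k=2^{1-k}$. Hence

$$\|f_W-1\|_1=2-2\int\min(f_W,1)\ge2-2^{2-k}.$$

As $|\tilde f_W-1|\le A_W$, inequality (6.1) with $n=n_k$ implies

$$\int\min(|\hat f_{n_k}-(1-\eta)|,1)\le3\cdot2^{-k},\qquad \|\hat f_{n_k}-1\|_1\ge2\eta-5\cdot2^{-k}.$$

This event does not depend on $W$, and Theorem 2.4 follows.

For Theorem 2.5, take $\rho_k=2^{-k}$, so that (iv) applies. Choose $K_k\ge2$ such that $\Psi(u)\ge k2^ku$ for $u\ge K_k$, and put $\beta_k=\frac12(\rho_k/2K_k)^{1/2}$. Choose $\nu(W,k)$ so that, for $n\ge\nu(W,k)$, the set $E'=\{|\hat f_n-f_W|>1\}$ satisfies $\int_{E'}f_W\le\rho_k/4$ with probability at least $1-2^{-k}$ under $W$.

Let $W\in\mathscr W_k$ and $n=n_k$, and suppose that this inequality holds. Then $\int_{E'}\Theta_W\le1/4$. The set $E=\{\rho_k\Theta_W\ge2K_k\}$ satisfies

$$\int_{E^c}\Theta_W\le(2K_k/\rho_k)^{1/2}\beta_k=\tfrac12 .$$

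On $E\setminus E'$ we have $|\hat f_{n_k}-1|\ge\rho_k\Theta_W-2\ge\rho_k\Theta_W/2\ge K_k$. Therefore

$$\int\Psi(|\hat f_{n_k}-1|)\ge\frac k2\int_{E\setminus E'}\Theta_W\ge\frac k8 .$$

The event that the left side is at least $k/8$ does not depend on $W$. This proves Theorem 2.5.

For Corollary 2.7, take again $\rho_k=1-2^{-k}$ and $\beta_k=2^{-k}$. For $W\in\mathscr W_k$ we have $f_W(0)=2^{-k}$, and by Jensen's inequality

$$\exp\int\log f_W\le\Big(\int f_W^{1/2}\Big)^2\le(2^{-k/2}+2^{-k})^2\le2^{2-k}.$$

Choose $\nu(W,k)$ so that $|s_n-s(f_W)|\le2^{-k}$ with probability at least $1-2^{-k}$ whenever $n\ge\nu(W,k)$. The required event is $\{|s_{n_k}|\le5\cdot2^{-k}\}$. ∎
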